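# Mixing Regularization Restores the Value of Partially Observed Average-Reward Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a zero-sum game with a hidden state, the average-reward problem can fail to have a solution. Mertens conjectured that a limiting value exists, and can be guaranteed by the maximizer, whenever the maximizer sees everything the minimizer sees. Ziliotto disproved this. We show that the conjecture holds, in a stronger form, once both players are regularized toward full-support reference policies with an arbitrarily small probability floor: **every finite game with a more informed player then has a uniform value**. No further condition is placed on the transitions, the signals or the initial information, and rewards need not be observed. The proof shows that the informed player can emulate control of both players' actions by choosing when to stop waiting. The same argument gives a uniform value in a new class of unregularized games. For planning, we prove a polynomial convergence rate and computability when the reference policies induce an irreducible chain and the initial state is public. One private initial bit makes approximation undecidable.

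## 1 Introduction

Without discounting, long-run values are well behaved only if the dynamics cooperate. Roger et al. (2026) propose to enforce this cooperation by regularizing toward a mixing policy. In a finite Markov decision process, their regularization yields a span contraction and guarantees exploration. The problem being regularized, however, already has a solution.

This is no longer so with a hidden state and an adversary. Mertens (1987) conjectured that if Player 1 always knows what Player 2 knows, then the $n$-stage values converge and Player 1 can guarantee their limit. Ziliotto (2016) found a finite game, with identically informed players, whose values oscillate forever. Existence theorems therefore restrict who controls the dynamics, or assume that beliefs forget their initial condition. This leads to the question:

*Can regularization alone make the average-reward problem well posed, when both players control the dynamics and private information may last forever?*

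We show that it can. Our contributions are:

- **Existence of the value.** Under any positive probability floor, every finite zero-sum game with a more informed player has a uniform value (Theorem 1). Both players can guarantee it, which is more than Mertens conjectured.
- **A mechanism that replaces contraction.** A floor lets the informed player wait for the actions he wants, his opponent's included. Usually the waiting time would reveal his private information. We construct a stopping rule that avoids this (Lemma 1). It also applies to unregularized games in which Player 1 sees the state and actions do not affect which transitions are possible (Theorem 2).
- **Guarantees and limits for planning.** With an irreducible reference chain and a public initial state, depth-$n$ planning has error $O(n^{-c})$ and the value is computable (Theorem 3). With one private initial bit, no algorithm can distinguish value $1/4$ from value $1/2$ (Theorem 4).

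## 2 Background on Regularized Average-Reward Games

### 2.1 Games with a more informed player

A game has finite sets of states $\mathcal S$, actions $\mathcal A,\mathcal B$ and signals $\mathcal C,\mathcal D$, a kernel $p(s',c,d\mid s,a,b)$ and a reward $r(s,a,b)$. Player 1 maximizes and Player 2 minimizes. After each stage, Player 1 observes the *letter* $(a,b,c,d)$, while Player 2 observes only $(b,d)$. States and rewards are not otherwise observed.

A *word* $w$ is a sequence of letters, of length $|w|$. Its *view* $\bar w$ is the corresponding sequence of pairs $(b,d)$. Let $M_{(a,b,c,d)}(s,s'):=p(s',c,d\mid s,a,b)$, and let $M_w$ be the product of these matrices along $w$. For a row vector $x$, write $|x|:=\|x\|_1$. A belief $x\in\Delta(\mathcal S)$ is updated to $x^w:=xM_w/|xM_w|$. Terms with $xM_w=0$ are omitted from sums.

**Definition 1 (Positions).** A *position* $\eta$ is a finitely supported nonnegative measure on $\Delta(\mathcal S)$, with mass $|\eta|$. The unit mass at $x$ is $[x]$. In the game started from a position of mass one, a belief $x\sim\eta$ is told to Player 1 only, and the initial state is drawn from $x$.

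Initial signals for Player 2, also seen by Player 1, are covered by prepending a stage whose transition ignores the actions.

### 2.2 Regularized games

Let $\Omega_1,\Omega_2$ be regularizers on $\Delta(\mathcal A),\Delta(\mathcal B)$, with effective domains $D_1,D_2$. A policy $\pi$ of Player 1 maps each pair $(x,w)$ to a distribution in $D_1$. A policy $\sigma$ of Player 2 maps each view to a distribution in $D_2$. If the players use $\xi_t$ and $\upsilon_t$ at stage $t$, their actions are drawn independently and the stage payoff is
$$u_t:=r(s_t,a_t,b_t)-\tau\Omega_1(\xi_t)+\tau\Omega_2(\upsilon_t),\qquad \tau>0 .$$
Let $J_n(\eta,\pi,\sigma):=\frac1n\mathbb E\sum_{t<n}u_t$, extended linearly in $\eta$, and let $v_n(\eta):=\sup_\pi\inf_\sigma J_n(\eta,\pi,\sigma)$.

The game has *uniform value* $\rho(\eta)$ if, for every $\varepsilon>0$, there are $\pi^*,\sigma^*,n_0$ such that
$$J_n(\eta,\pi^*,\sigma)\ge\rho(\eta)-\varepsilon,\qquad J_n(\eta,\pi,\sigma^*)\le\rho(\eta)+\varepsilon$$
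for all $\pi,\sigma$ and $n\ge n_0$. In that case $v_n(\eta)\to\rho(\eta)$.

We write $\pi(x,w)$ for the product of the probabilities that $\pi$ assigns to Player 1's actions along $w$, and define $\sigma(g)$ likewise for a view $g$. For nonnegative weights $\alpha(x,w)$, set
$$\eta^\alpha_g:=\sum_x\eta(x)\sum_{w:\bar w=g}\alpha(x,w)\,|xM_w|\,[x^w].\tag{1}$$
Thus $\sigma(g)\eta^\pi_g$ is the law of Player 1's belief on the event that the view is $g$. For a positively homogeneous function $f$ on positions,
$$P_t^{\pi,\sigma}f(\eta):=\sum_{|g|=t}\sigma(g)\,f(\eta^\pi_g)$$
is the expectation of $f$ at Player 2's posterior after $t$ stages.

## 3 Mixing-Regularized Games

This section introduces the assumptions and the three properties that imply existence. Their proofs are in Appendix B.

### 3.1 Assumptions

**Assumption 1 (Regularity).** Each $\Omega_i$ is proper, closed, convex and bounded on $D_i$.

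The sets $D_i$ are then compact and convex. After an affine change of units, we assume $u_t\in[0,1]$.

**Assumption 2 (Floor).** There is $\kappa\in(0,1)$ such that every distribution in $D_1$ or $D_2$ gives every action probability at least $\kappa$.

### 3.2 Mixing properties

**Definition 2 (Gains and takeovers).**

(i) The *lower gain* is $\underline\rho(\eta):=\sup_\pi\liminf_n\inf_\sigma J_n(\eta,\pi,\sigma)$.

(ii) The *upper gain* is $\overline\rho(\eta):=\inf_\sigma\int\phi_\sigma\,d\eta$, where $\phi_\sigma(x):=\limsup_n\sup_\pi J_n([x],\pi,\sigma)$.

(iii) A *takeover* of length at most $L$ is a randomized rule by which Player 1 chooses both players' actions, without constraints, and stops within $L$ stages. Its weight $\alpha(x,w)\in[0,1]$ is the probability of choosing the actions of $w$ and stopping just after $w$, when the signals are those of $w$. In particular,
$$\sum_w\alpha(x,w)\,|yM_w|=|y|\qquad\text{for every }y\ge0.\tag{2}$$

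(iv) The *takeover operator* is $\mathcal K_Lf(\eta):=\sup_\alpha\sum_gf(\eta^\alpha_g)$, over takeovers of length at most $L$. We set $\mathcal Kf:=\sup_L\mathcal K_Lf$.

Player 1 can guarantee $\underline\rho$ and Player 2 can guarantee $\overline\rho$, up to any $\varepsilon$. Hence $\underline\rho\le\overline\rho$, and equality gives a uniform value. Takeovers are a device of the analysis and are not moves of the game.

**Lemma 1 (Stalling, control and selection).** Let Assumption 1 hold and let $|\eta|=1$.

(i) *Stalling*: there is a policy $\pi$ with $P_t^{\pi,\sigma}\overline\rho(\eta)\ge\overline\rho(\eta)$ for all $\sigma$ and $t$.

(ii) *Control*: for every $\varepsilon>0$ there is $L$ such that $\mathcal K_L\underline\rho(\zeta)\ge\overline\rho(\zeta)-\varepsilon|\zeta|$ for every position $\zeta$.

(iii) *Selection*: under Assumption 2, for every policy $\pi$ and all $L,N\ge1$,
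$$\underline\rho(\eta)\ \ge\ \inf_\sigma\frac1N\sum_{k=0}^{N-1}P^{\pi,\sigma}_{k(L+1)}\big(\mathcal K_L\underline\rho\big)(\eta)-\frac{C_L}{\sqrt N},\qquad C_L:=(L+1)\kappa^{-2L}.\tag{3}$$

Item (i) says that Player 1 can wait without lowering the upper gain in expectation. Item (ii) says that a bounded period of full control would let him secure that gain. Neither uses the floor.

Item (iii) is the key step. Under a floor, the actions of any takeover sometimes occur by chance. Waiting for the first occurrence would fail, because the time of that occurrence can reveal Player 1's information. Instead, he spreads his stopping probability over $N$ blocks, in proportion to the takeover's likelihood ratio. Each block has conditional mean weight one, *whatever he knows when it begins*. The total weight therefore concentrates, and the stopped position reproduces the takeover up to a small loss of mass.

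## 4 Existence and Finite-Time Analysis

Proofs of Theorems 2 to 4 are in Appendix C.

### 4.1 Regularized games

**Theorem 1 (Uniform value).** Under Assumptions 1 and 2, every finite game with a more informed player has a uniform value from every initial position.

*Proof.* Fix $\varepsilon>0$. Take $\pi$ from Lemma 1(i) and $L$ from Lemma 1(ii). For all $\sigma$ and $t$,
$$P_t^{\pi,\sigma}(\mathcal K_L\underline\rho)(\eta)\ge P_t^{\pi,\sigma}\overline\rho(\eta)-\varepsilon\ge\overline\rho(\eta)-\varepsilon .$$
By (3), $\underline\rho(\eta)\ge\overline\rho(\eta)-\varepsilon-C_L/\sqrt N$. Let $N\to\infty$ and then $\varepsilon\to0$. ∎

The game may have several recurrent classes, and the value may depend on $\eta$. Player 1 may also keep a secret forever. The floor does not make beliefs ergodic.

### 4.2 Noise in the dynamics

When Player 1 sees the state, randomness in the transitions can replace the floor.

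**Theorem 2 (Unregularized games).** Let $\Omega_1=\Omega_2=0$ on the whole simplices. Suppose Player 1 knows the initial state and his signal is $c=s'$. Suppose also that, for each $s$, the support of $p(\cdot\mid s,a,b)$ does not depend on $(a,b)$. Then the game has a uniform value.

Both players may influence the transition probabilities, and Player 2 need not see the state.

### 4.3 Planning from a public state

**Assumption 3 (Irreducible reference).** The state chain is irreducible when both players act uniformly at random.

This holds whenever some pair of full-support reference policies satisfies the Doeblin condition of Roger et al. (2026).

**Theorem 3 (Planning depth).** Let Assumptions 1 to 3 hold, and let $\eta^\circ:=[\delta_{s^\circ}]$ for a state $s^\circ$. There are $C,c>0$, depending on the game and on $\kappa$, such that
$$|v_n(\eta^\circ)-\rho(\eta^\circ)|\le Cn^{-c}\qquad\text{for all }n\ge1 .$$
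If the game is rational, the $D_i$ are rational polytopes and the $\tau\Omega_i$ are computable functions on them, then an algorithm computes $\rho(\eta^\circ)$ to any requested accuracy.

### 4.4 Planning with an initial secret

**Theorem 4 (Undecidability).** Consider rational games with two actions per player, zero regularization cost and floor $1/4$, which satisfy Assumption 3. Let the initial state be public except for one fair bit told to Player 1. Given that the value is $1/4$ or $1/2$, it is undecidable which.

Consequently, Theorem 1 admits no convergence rate computable from the game.

## 5 Instances and Counterexamples

**Regularizers covered.** Let $\mu$ have full support and let $\epsilon\in(0,1)$. The floor wrapper of Roger et al. (2026) assigns cost $(1-\epsilon)\Omega_0(\xi)$ to $\epsilon\mu+(1-\epsilon)\xi$, and cost $+\infty$ to all other distributions. It satisfies Assumptions 1 and 2 for every continuous convex $\Omega_0$ on the simplex. This includes $\mathrm{KL}(\cdot\|\mu)$ and the $\alpha$-divergences with $\alpha>0$. Taking $\Omega_0=0$ gives the trembling-hand perturbation of Selten (1975).

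**The floor cannot be dropped.** Regularizers bounded on the whole simplex change each $v_n$ by $O(\tau)$, uniformly in $n$. Ziliotto's oscillations therefore survive KL regularization at every small enough temperature.

**Neither can the ordering of information.** Some repeated games with a fixed state, observed actions and private information on both sides have no uniform value (Aumann & Maschler, 1995). A small floor preserves this. Indeed, a policy guaranteeing $v$ against $\epsilon$-trembling opponents yields one guaranteeing $v-\epsilon$ in the original game: its user simulates the opponent's trembles before consulting it. The symmetric statement holds for the minimizer.

## 6 Related Work

**Existence of the value.** Table 1 lists the closest results. Sorin (1984) showed that a uniform value can fail even when Player 1 is fully informed. Renault (2012) and Gensbittel et al. (2014) prove existence when the more informed player alone controls the evolution of beliefs. Lemma 1(ii) builds on their approach and on Renault (2011), including the use of second-order beliefs and of simultaneous guarantees over all initial segments. Lemma 1(iii) is what removes the single-controller hypothesis. Chatterjee et al. (2026) assume symmetric information and a Doeblin condition on beliefs, which forces the value to be independent of the initial belief.

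*Table 1: Values of finite zero-sum games.*

| Paper | Information | Further condition | Conclusion |
|---|---|---|---|
| Mertens & Neyman (1981) | states and actions public | none | uniform value |
| Rosenberg et al. (2002) | hidden state | one player | uniform value |
| Renault (2012); Gensbittel et al. (2014) | Player 1 more informed | Player 1 controls beliefs | uniform value |
| Ziliotto (2016) | symmetric | none | $v_n$ may diverge |
| Chatterjee et al. (2026) | symmetric | Doeblin condition on beliefs | uniform value |
| **Theorem 1** | Player 1 more informed | any positive floor | uniform value |
| **Theorem 2** | Player 1 fully informed | action-independent supports | uniform value |

**Techniques.** Our stopping rule is an online form of importance resampling. It is related in spirit to the unbiased selection of sites in Holroyd & Peres (2005). Lemma C.1 uses the exterior-square method of Benoist et al. (2019), with a Bernoulli expansion similar to that of Roger et al. (2026). For qualitative results on filter merging, see Chigansky & van Handel (2010). The reduction in Theorem 4 adapts the trace-refinement construction of Fijalkow et al. (2020).

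## 7 Discussion and Limitations

Mixing regularization makes the long-run problem well posed even where it cannot produce a contraction. It also changes the problem. A floor eventually forces an irreversible mistake if one is always available, so we claim no bound on regularization bias. The constants in Theorem 3 may be very large, and all results concern a known model. We leave open sample complexity, regularizers unbounded on their domains, and convergence of $v_n$ when neither player is more informed.

## A Mathematical Background

Assumption 1 holds throughout the appendices.

### A.1 Minimax and private randomization

**Theorem A.1 (Fan, 1953).** Let $X$ be a compact Hausdorff space, $Y$ a set, and $F:X\times Y\to\mathbb R$ upper semicontinuous in its first argument. Suppose that every convex combination of two functions $F(x_1,\cdot),F(x_2,\cdot)$ is bounded above by some $F(x,\cdot)$. Suppose also that every convex combination of $F(\cdot,y_1),F(\cdot,y_2)$ is bounded below by some $F(\cdot,y)$. Then $\max_x\inf_yF=\inf_y\max_xF$.

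We call these two conditions *concavelike* and *convexlike*. We also apply the theorem to $-F$.

**Lemma A.2 (Private coins).** A policy that uses private coins can be replaced by an ordinary policy that does at least as well for its user, at every stage and against every opponent.

*Proof.* This is the construction of Kuhn (1953). Replace the action distribution by its conditional mean given the player's observations. The likelihood of a play factors into terms for Player 1, Player 2 and the kernel, so this mean does not depend on the opponent's policy. It lies in $D_i$ by convexity and preserves the law of states and letters. By Jensen's inequality, it does not increase the player's regularization cost. ∎

The lemma also applies when Player 1 remembers how he arrived at his belief $x$. Given $x$, that memory is independent of the current state.

### A.2 Regularity of the gains

For $\lambda\in(0,1)$ and $T\ge1$, define
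$$v^\lambda(\eta):=\sup_\pi\inf_\sigma\mathbb E\sum_{t\ge0}\lambda(1-\lambda)^tu_t,\qquad \underline v_T(\eta):=\sup_\pi\min_{1\le n\le T}\inf_\sigma J_n(\eta,\pi,\sigma),$$
with expectations extended linearly in $\eta$. Equip the positions of mass one with the Wasserstein distance for the $\ell_1$ metric on beliefs. This space is totally bounded. Hence pointwise convergence of 1-Lipschitz functions on it is uniform.

**Lemma A.3.** Let $f$ be any of $v_n,v^\lambda,\underline v_T,\underline\rho$.

(i) The function $f$ is positively homogeneous and superadditive. Moreover, $0\le f(\eta)\le|\eta|$ and $|f(\eta)-f(\eta')|\le\sum_x|\eta(x)-\eta'(x)|$.

(ii) The functions $f$, $\overline\rho$ and $\mathcal K_L\underline\rho$ are 1-Lipschitz on positions of mass one.

(iii) The suprema defining $v_n,v^\lambda,\underline v_T$ and $\mathcal K_L\underline\rho$ are attained.

(iv) On positions of mass one, $\underline v_T$ decreases uniformly to a function $\underline v_\infty\le\underline\rho$.

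*Proof.* (i) In $\eta_1+\eta_2$, Player 1 at $x$ privately draws $i$ with probability proportional to $\eta_i(x)$ and uses a policy for $\eta_i$. This gives superadditivity. The other claims follow from linearity in $\eta$ and $u_t\in[0,1]$.

(ii) For fixed rules of play, the payoff is linear in the law of the initial state, with coefficients in $[0,1]$. Thus each $\phi_\sigma$ is 1-Lipschitz, and so is $\overline\rho$. Now let $\Gamma$ couple $\eta$ and $\eta'$. Player 1 at $x'$ can draw $x\sim\Gamma(\cdot\mid x')$ and play as if his belief were $x$. Every payoff changes by at most $\int|x-x'|\,d\Gamma$, which proves the claim for $f$.

Apply the same imitation to a takeover and to the policies used after it. The payoff attached to stopping at view $g$ changes by at most
$$\int\sum_{\bar w=g}\alpha(x,w)\,|(x-x')M_w|\,d\Gamma .$$
By (2), these errors sum to at most $\int|x-x'|\,d\Gamma$. This proves the claim for $\mathcal K_L\underline\rho$.

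(iii) Since $\eta$ has finite support, each player's policies form a compact countable product. Finite-horizon and discounted payoffs are upper semicontinuous in $\pi$ and lower semicontinuous in $\sigma$, because the $\Omega_i$ are closed and bounded. Takeovers of length at most $L$ form a compact set, on which the objective is continuous by (i).

(iv) Uniform convergence follows from (ii). For fixed $\eta$, the sets
$$\{\pi:\ \inf_\sigma J_n(\eta,\pi,\sigma)\ge\underline v_\infty(\eta)\text{ for all }n\le T\}$$
are nonempty, compact and decreasing in $T$. A policy in their intersection guarantees $\underline v_\infty(\eta)$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 1(i)

We first treat one stage. Let $\xi\in D_1^{\operatorname{supp}\eta}$ be a first-stage rule of Player 1. For a one-stage view $e$, let $\sigma_e$ be the continuation of $\sigma$ after $e$. Set
$$F(\xi,\sigma):=\sum_e\sigma(e)\int\phi_{\sigma_e}\,d\eta^\xi_e .$$
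The first stage contributes at most $1/n$ to $J_n$, and only finitely many beliefs can follow it. Splitting it off and taking upper limits gives
$$\overline\rho(\eta)\le\int\phi_\sigma\,d\eta\le\max_\xi F(\xi,\sigma)\qquad\text{for every }\sigma .$$

The function $F$ is affine and continuous in $\xi$. It is also convexlike in $\sigma$. To see this, let $\sigma$ be the private mixture of $\sigma'$ and $\sigma''$ with weights $\theta$ and $1-\theta$. Lemma A.2 and subadditivity of suprema and upper limits give
$$\sigma(e)\phi_{\sigma_e}\le\theta\sigma'(e)\phi_{\sigma'_e}+(1-\theta)\sigma''(e)\phi_{\sigma''_e}.$$

By Theorem A.1, some $\xi$ satisfies $F(\xi,\sigma)\ge\overline\rho(\eta)$ for all $\sigma$. Minimizing separately over the continuations yields
$$\sum_e\sigma(e)\,\overline\rho(\eta^\xi_e)\ge\overline\rho(\eta).$$
By homogeneity, such a rule exists at every position.

Define $\pi$ recursively. At view $g$, which he knows, Player 1 applies the rule for the position $\eta^\pi_g$ to his current belief. Then $\eta^\pi_{ge}=(\eta^\pi_g)^\xi_e$, and the claim follows by induction on $t$. ∎

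### B.2 Proof of Lemma 1(ii)

**Step 1: $\overline\rho\le\mathcal Kv^\lambda$ for every $\lambda$.** Consider the following auxiliary game from $\eta$. Player 2 chooses a family $(\sigma^g)_g$ of policies, indexed by all views. Player 1 chooses a takeover of any finite length and a continuation policy for each stopping history. If he stops at view $g$, the payoff is the $\lambda$-discounted payoff of the subsequent play against $\sigma^g$.

The supremum over Player 1 of the infimum over Player 2 equals $\mathcal Kv^\lambda(\eta)$. Player 2's choice set is compact and the payoff is lower semicontinuous on it. Private mixing gives the two conditions of Theorem A.1. Hence there is a family with
$$\int\psi\,d\eta\le\mathcal Kv^\lambda(\eta),$$
where $\psi(x)$ is the supremum of Player 1's payoffs from $[x]$ against this family.

In the original game, let Player 2 *restart* at stage $0$, and independently with probability $\lambda$ at each later stage. On restarting at view $g$, he follows $\sigma^g$ until the next restart.

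Fix $x$ and $\pi$. The first $t$ stages of this play have the law of a takeover, since Player 1 observes Player 2's view. Conditional on a restart at $t$, the expected total payoff until the next restart is therefore at most $\psi(x)/\lambda$. As payoffs are nonnegative,
$$nJ_n([x],\pi,\sigma)\le(1+n\lambda)\,\psi(x)/\lambda .$$
By Lemma A.2, an ordinary policy $\sigma$ satisfies the same bound. Thus $\phi_\sigma\le\psi$, which proves the step.

**Step 2: from discounted guarantees to all initial segments.** Put $\Delta_\lambda:=\mathcal Kv^\lambda-v^\lambda\ge0$. We claim that every position $\zeta$ satisfies
$$\underline v_T(\zeta)\ge v^\lambda(\zeta)-\lambda T|\zeta|-\Delta_\lambda(\zeta)/\lambda.\tag{B.1}$$
Let $\pi$ be optimal for $v^\lambda(\zeta)$, and fix $\sigma$ and $n\le T$. Player 2 can follow $\sigma$ for $n$ stages and then best respond to $\pi$. Therefore
$$v^\lambda(\zeta)\le\lambda nJ_n(\zeta,\pi,\sigma)+(1-\lambda)^nP_n^{\pi,\sigma}v^\lambda(\zeta).$$
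These $n$ stages form a takeover, so $P_n^{\pi,\sigma}v^\lambda\le v^\lambda+\Delta_\lambda$. Rearranging, and using $1-(1-\lambda)^n\ge\lambda n-\lambda^2n^2$, gives (B.1).

**Step 3: a nearly optimal takeover.** Let $|\eta|=1$, and choose a takeover $\alpha$ with
$$\sum_gv^\lambda(\eta^\alpha_g)\ge\mathcal Kv^\lambda(\eta)-\lambda^2 .$$
Following $\alpha$ by further takeovers gives a takeover. If several branches then end at the same view, merging them can only increase $v^\lambda$, by superadditivity. Hence $\sum_g\mathcal Kv^\lambda(\eta^\alpha_g)\le\mathcal Kv^\lambda(\eta)$, and so $\sum_g\Delta_\lambda(\eta^\alpha_g)\le\lambda^2$.

The masses of the $\eta^\alpha_g$ sum to one by (2). Summing (B.1) over them and using Step 1,
$$\mathcal K\underline v_T(\eta)\ge\overline\rho(\eta)-\lambda^2-\lambda T-\lambda .$$
Let $\lambda\to0$ and then $T\to\infty$. The uniform convergence in Lemma A.3(iv) gives $\mathcal K\underline\rho\ge\overline\rho$.

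Finally, the functions $\mathcal K_L\underline\rho$ are 1-Lipschitz and increase to $\mathcal K\underline\rho$. Their convergence is therefore uniform on positions of mass one. Homogeneity completes the proof. ∎

### B.3 Proof of Lemma 1(iii)

**Step 1: Player 1 may be assumed to know $\sigma$.** A *stopping rule* is a function $\beta(x,w)\ge0$, zero for $|w|\ge N(L+1)$, whose sum over the prefixes of any word is at most one. To implement it, Player 1 privately draws $U$ uniformly from $[0,1]$. He follows $\pi$ and stops when the running sum of $\beta$ first exceeds $U$. Define
$$G(\beta,\sigma):=\sum_g\sigma(g)\,\underline\rho\big(\eta_g^{\beta\pi}\big),$$
where $\beta\pi$ is the pointwise product.

On stopping at view $g$, let him switch to a nearly optimal policy for $\underline\rho(\eta^{\beta\pi}_g)$. There are finitely many such views, and all payoffs are nonnegative. Discarding the payoffs before stopping, and those of plays that never stop, gives
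$$\underline\rho(\eta)\ge\inf_\sigma G(\beta,\sigma).$$
The function $G$ is concave in $\beta$ by Lemma A.3(i). It is continuous and convexlike in $\sigma$. Theorem A.1 yields
$$\underline\rho(\eta)\ge\min_\sigma\sup_\beta G(\beta,\sigma).\tag{B.2}$$

**Step 2: weights that reproduce the takeovers.** Fix $\sigma$. For each view $h$ of length $k(L+1)$, with $k<N$, choose a takeover $\alpha^h$ attaining $\mathcal K_L\underline\rho(\eta^\pi_h)$.

Each word of length less than $N(L+1)$ splits uniquely as $w=w'w''$, with $|w'|=k(L+1)$ and $|w''|\le L$. Set
$$\tilde\beta(x,w):=\frac1N\,\alpha^{\bar w'}(x^{w'},w'')\,\frac{\pi(x,w')\,\sigma(\bar w')}{\pi(x,w)\,\sigma(\bar w)}.\tag{B.3}$$
Player 1 can evaluate this because he knows the view. Substitution in (1) gives, for $|g|\le L$,
$$\sigma(hg)\,\eta_{hg}^{\tilde\beta\pi}=\frac{\sigma(h)}N\,(\eta^\pi_h)^{\alpha^h}_g .$$
By homogeneity,
$$G(\tilde\beta,\sigma)=\frac1N\sum_{k<N}P^{\pi,\sigma}_{k(L+1)}(\mathcal K_L\underline\rho)(\eta).\tag{B.4}$$

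**Step 3: the weights are almost a stopping rule.** Let $W_t$ be the word after $t$ stages under $(\pi,\sigma)$, without stopping. Define
$$Z_k:=N\sum_{l=0}^L\tilde\beta\big(x,W_{k(L+1)+l}\big),\qquad S:=\frac1N\sum_{k<N}Z_k .$$
Assumption 2 gives $0\le Z_k\le C_L$. In the conditional expectation of $Z_k$, the action probabilities cancel the ratio in (B.3). By (2),
$$\mathbb E\big[Z_k\mid x,\ W_{k(L+1)}=w'\big]=\sum_{w''}\alpha^{\bar w'}(x^{w'},w'')\,|x^{w'}M_{w''}|=1 .$$
Each $Z_k$ is determined before the next block begins. The $Z_k-1$ are thus martingale differences, and $\mathbb E|S-1|\le C_L/\sqrt N$.

Let $\beta\le\tilde\beta$ be the weights whose running sum is the minimum of $1$ and the running sum of $\tilde\beta$. This is a stopping rule. The total mass removed is
$$\sum_g\sigma(g)\big(|\eta_g^{\tilde\beta\pi}|-|\eta_g^{\beta\pi}|\big)=\mathbb E(S-1)_+\le C_L/\sqrt N .$$
Lemma A.3(i) gives $G(\beta,\sigma)\ge G(\tilde\beta,\sigma)-C_L/\sqrt N$. Together with (B.2) and (B.4), this proves (3). ∎

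## C Proofs for Section 4

### C.1 Proof of Theorem 2

Lemma 1(i) and (ii) do not use the floor. It suffices to establish (3) with some finite $C_L$.

All beliefs reached are point masses. Write $\tilde w\sim w$ when two words have the same signals, and use the same notation for views. In Appendix B.3, put $h=\bar w'$ and $y=x^{w'}$, and replace (B.3) by
$$\tilde\beta(x,w'w''):=\frac1N\sum_{\tilde w\sim w''}\alpha^h(y,\tilde w)\,\frac{|yM_{\tilde w}|}{|yM_{w''}|}.$$
By the support hypothesis, the numerators vanish whenever the denominator does, and we then set $\tilde\beta=0$. Otherwise $y^{\tilde w}=y^{w''}$. If $p_{\min}$ is the smallest positive entry of $p$, then $N\tilde\beta\le p_{\min}^{-L}$.

For fixed signals and fixed actions of the opponent, a policy's weights sum to one over its own action sequences. Summing over Player 1's actions in (1) gives
$$\eta^{\tilde\beta\pi}_{hg}=\frac1N\sum_{\tilde g\sim g}(\eta^\pi_h)^{\alpha^h}_{\tilde g}.$$
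Likewise, $\sum_{g\sim\tilde g}\sigma(hg)=\sigma(h)$. Superadditivity now gives (B.4) with "$\ge$". Summing over both players' actions shows that $Z_k$ again has conditional mean one. The rest of Appendix B.3 applies with $C_L=(L+1)p_{\min}^{-L}$. ∎

### C.2 Proof of Theorem 3

Call a set $\operatorname{supp}(\delta_{s^\circ}M_w)$ a *reachable support*. Constants below depend only on the game and $\kappa$.

**Lemma C.1 (Merging on a reachable support).** Under Assumption 3, there are $C_0$ and $\vartheta\in(0,1)$ with the following property. Let $y$ be a belief carried by a reachable support, with $y(s)>0$. Start from $s$, and choose joint actions by any history-dependent rule that gives each of them probability at least $\kappa^2$. Then
$$\mathbb E\,\big|\delta_s^{W_t}-y^{W_t}\big|\le C_0\,y(s)^{-1/2}\,\vartheta^t .$$

*Proof.* Let $m:=|\mathcal S|$ and $x\wedge y:=x^\top y-y^\top x$, and let $\|\cdot\|$ be the largest absolute entry of a matrix. For beliefs $x,y$,
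$$m^{-2}|x-y|\le\|x\wedge y\|\le\min\{1,|x-y|\}.\tag{C.1}$$
The lower bound follows from $(x\wedge y)\mathbf 1=(x-y)^\top$.

Let $E$ be spanned by the $\delta_s\wedge\delta_{s'}$ with $s,s'$ in a common reachable support. It is invariant under $Y\mapsto M_w^\top YM_w$. For an action rule with weights $\theta(w)$, put
$$\Phi_t^\theta(Y):=\sum_{|w|=t}\theta(w)\,\|M_w^\top YM_w\|^{1/2}.$$
By Cauchy–Schwarz, $\Phi^\theta_t(\delta_s\wedge\delta_{s'})\le1$. Expanding in these generators gives
$$\Phi_t^\theta(Y)\le m^2\|Y\|^{1/2}\qquad\text{for all }\theta,\ t\text{ and }Y\in E.\tag{C.2}$$

*Uniform actions.* Run the uniform rule from the stationary law, which has full support. For fixed $k$, let $H_i$ be the conditional law of $s_k$ given $W_k,s_0,\dots,s_i$. Then $H_i$ is $\delta_{s_i}$ updated by the letters of stages $i,\dots,k-1$. It is a martingale in $i$ with values in the simplex.

By stationarity, $\mathbb E\|H_{i+1}-H_i\|_2^2$ depends only on $k-i$. These quantities sum to at most one, so they tend to zero as $k-i\to\infty$. Hence $\mathbb E|H_j-H_0|\to0$ for each fixed $j$.

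Suppose $s,s'\in\operatorname{supp}(\delta_{s^\circ}M_{w_0})$, and let $j=|w_0|$. Conditioning on the positive-probability event $\{s_0=s^\circ,W_j=w_0,s_j=s\}$ gives
$$\sum_{|w|=t}\theta(w)\,|\delta_sM_w|\,\big|\delta_s^w-\delta_{s^\circ}^{w_0w}\big|\longrightarrow0 .$$
The same holds for $s'$. By (C.1), the triangle inequality and Cauchy–Schwarz, $\Phi_t^{\rm unif}(\delta_s\wedge\delta_{s'})\to0$. We may therefore fix $k$ with
$$\Phi_k^{\rm unif}(Y)\le\|Y\|^{1/2}/(2m^2)\qquad\text{for all }Y\in E.\tag{C.3}$$

*General actions.* Represent the given rule by independent coins: at each stage it is uniform with probability $\kappa^2$, and follows a residual rule otherwise. Condition on the coins. Let $B$ be the number of entirely uniform blocks among the first $\lfloor t/k\rfloor$ blocks of length $k$.

Apply (C.3) on those blocks, and (C.2) on the at most $B+1$ remaining intervals. The resulting factor is at most $m^22^{-B}$. Averaging over the coins,
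$$\Phi_t^\theta(Y)\le m^2\big(1-\kappa^{2k}/2\big)^{\lfloor t/k\rfloor}\|Y\|^{1/2}.$$
Finally, $|yM_w|\ge y(s)|\delta_sM_w|$ and (C.1) give
$$\mathbb E\big|\delta_s^{W_t}-y^{W_t}\big|^{1/2}\le m\,y(s)^{-1/2}\,\Phi_t^\theta(\delta_s\wedge y).$$
Since distances between beliefs are at most $2$, the lemma follows. ∎

**An invariant set of positions.** For a view $g$, let $\mathcal U(g):=\{\operatorname{supp}(\delta_{s^\circ}M_w):\bar w=g\}$. The family $\mathcal U(ge)$ is determined by $\mathcal U(g)$ and $e$. Thus these finitely many families can be enumerated, and each arises from a view of bounded length.

Let $\mathcal Z$ consist of the positions for which there is one view $g$ such that every belief in the support is carried by a member of $\mathcal U(g)$. It contains $\eta^\circ$, and is closed under (1) and under passing to smaller measures. Let $v_n^-$ and $v_n^+$ be the infimum and supremum of $v_n$ over its elements of mass one.

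Player 1 can concatenate optimal policies, and Player 2 can best respond block by block. Hence $v_n^-\le v_{kn}(\eta^\circ)\le v_n^+$ for all $k$. By Theorem 1,
$$v_n^-\le\rho(\eta^\circ)\le v_n^+.\tag{C.4}$$

By superadditivity, $v_n^-$ is an infimum over positions $[x]$. Telling Player 1 the state cannot hurt him, so $v_n^+$ is a supremum over positions $\sum_s\omega(s)[\delta_s]$. Both ranges are finite unions of simplices. Choose a minimizer $[x]$ and a maximizer $\eta^+=\sum_s\omega(s)[\delta_s]$.

**Comparing the extremes.** Some state has $x$-probability at least $1/|\mathcal S|$. By irreducibility, a word $w_0$ of bounded length leads from it to $s^\circ$ with positive probability. Since $\eta^+\in\mathcal Z$, there are words $w_s$ with a common view of bounded length that lead from $s^\circ$ to each $s\in\operatorname{supp}\omega$.

Let $g_0$ be the common view of the words $w_0w_s$, let $t_0:=|g_0|$, and put $y_s:=x^{w_0w_s}$. There is a constant $c_0>0$ with $(xM_{w_0w_s})(s)\ge c_0$. In particular $y_s(s)\ge c_0$, and $y_s$ is carried by a reachable support.

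Let $\pi$ be optimal for $v_n(\eta^+)$, and fix any $\sigma$. For $|g|=t$, define
$$\zeta_g:=\sum_s\omega(s)\sum_{\bar w=g}\pi(\delta_s,w)\,|\delta_sM_w|\,[y_s^w].$$
This is $(\eta^+)^\pi_g$ with each belief $\delta_s^w$ replaced by $y_s^w$. Player 2 can best respond after $t$ stages, so $v_n^+\le t/n+P_t^{\pi,\sigma}v_n(\eta^+)$. Lemmas A.3(ii) and C.1 then give
$$v_n^+\le\frac tn+\sum_{|g|=t}\sigma(g)\,v_n(\zeta_g)+C_0c_0^{-1/2}\vartheta^t.\tag{C.5}$$

The excess $R(\zeta):=v_n(\zeta)-v_n^-|\zeta|$ is nonnegative on $\mathcal Z$. It is superadditive, and hence monotone there. From $[x]$, Player 1 may follow a fixed policy $\pi^0$ for $t':=t+t_0$ stages and then play optimally. Thus
$$v_n^-\ge\min_{\sigma'}P_{t'}^{\pi^0,\sigma'}v_n([x])-t'/n .$$
Since $\sigma'(h)\ge\kappa^{t'}$ for $|h|=t'$, it follows that
$$\sum_{|h|=t'}R\big([x]_h^{\pi^0}\big)\le\kappa^{-t'}t'/n .$$
By construction, $\zeta_g\le c_0^{-1}\kappa^{-t'}[x]^{\pi^0}_{g_0g}$. Using this and $\sum_g\sigma(g)|\zeta_g|=1$ in (C.5),
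$$v_n^+-v_n^-\le\frac tn+\frac{\kappa^{-2t'}t'}{c_0n}+C_0c_0^{-1/2}\vartheta^t .$$
Choosing $t=\lfloor\log n/(4\log(1/\kappa))\rfloor$ gives $v_n^+-v_n^-\le Cn^{-c}$. With (C.4), this proves the rate.

**Computation.** Under the stated computability hypotheses, $v_n(\eta)$ is a max–min of a computable function over finite products of rational polytopes. Finite nets of the simplices above, together with Lemma A.3(ii), compute $v_n^\pm$ to any accuracy. Increase $n$ until the resulting enclosure of (C.4) is short enough. ∎

### C.3 Proof of Theorem 4

It is undecidable whether a probabilistic finite automaton with rational entries accepts some input $z$ with probability $\operatorname{acc}(z)>1/2$ (Paz, 1971; Gimbert & Oualhadj, 2010). Take such an automaton, with initial state $q_0$ and accepting set $F$, and delete its unreachable states.

**The game.** States are pairs $(\theta,q)$, where $\theta\in\{0,1\}$ and $q$ is an automaton state. Initially $q=q_0$ and $\theta$ is a fair bit. Player 1 sees the state. Both players have actions $\{0,1\}$, and the reward is $\mathbf 1\{b\ne\theta\}$.

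At each stage, a public symbol is drawn uniformly from the automaton's alphabet together with two new symbols, $\flat$ and $\sharp$:

- An alphabet symbol updates $q$ according to the automaton.
- The symbol $\flat$ flips $\theta$ and resets $q$ to $q_0$.
- The symbol $\sharp$ publishes a bit and then resets $q$ to $q_0$. The bit equals $1$ with probability $1/4$ if $\theta=0$, and with probability $a/2+\mathbf 1\{q\in F\}/4$ if $\theta=1$.

Player 2 sees only his own actions, the symbols and the published bits. The resets and flips give Assumption 3.

**Case 1: $\operatorname{acc}(z)\le1/2$ for all $z$.** Let $z$ be the input read since the last reset. Player 1 chooses $a=1$ with probability $(1-\operatorname{acc}(z))/2$, which lies in $[1/4,1/2]$. Every published bit then has conditional mean $1/4$, given the public history and either value of $\theta$. So $\theta$ stays uniform given Player 2's view, and Player 1 guarantees $1/2$. Player 2 guarantees $1/2$ by playing uniformly.

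**Case 2: $\operatorname{acc}(z)>1/2$ for some $z$.** Divide time into blocks of length $|z|+2$. Call a block a *test* if its symbols are $\sharp z\sharp$ and an even number of flips precede it. Tests occur infinitely often almost surely, at times whose law does not depend on the policies.

Condition on the past and on a block being a test. If the initial bit was $0$, the block's last published bit has mean $1/4$. If it was $1$, the floor forces that mean to be at least $1/8+\operatorname{acc}(z)/4>1/4$.

By the Azuma–Hoeffding inequality, averaging the test bits identifies the initial bit with error probability tending to zero, uniformly over $\pi$. Player 2 tracks the flips and plays his estimate of $\theta$ with probability $3/4$. This guarantees $1/4$. His own floor makes every expected stage payoff at least $1/4$.

The value is therefore $1/2$ in the first case and $1/4$ in the second. ∎
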